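# The minimum transmission rate for stabilizing disturbed hyperbolic systems over digital channels with delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least transmission rate at which a smooth, discrete-time, nonlinear plant can be kept in a safe set over a digital channel with unknown delay at most $\gamma$. The result holds in the limit where a bound $M$ on the disturbance, and on the error in a chosen initial state, tends to zero. We assume a controllable linearization, hyperbolicity on the safe set, and an escape condition. For one unstable mode, the last condition holds whenever feedback is needed. All deterministic causal triggering, coding and control policies are allowed. The answer involves one function $\Psi(a)$: the infimum of volume expansion minus conditional entropy over stationary regimes whose largest Lyapunov exponent is at most $a$. For a fixed delay, payload and timing together must supply $\Psi(\infty)$ bits per step. For $\gamma\sim\tau\log(1/M)$, the minimum rate is $\Psi(1/\tau)$, for all but countably many $\tau$. For linear plants this equals the value in the data-rate theorem until stabilization becomes impossible. For nonlinear plants, delay can force every policy to transmit faster than the corresponding value $\Psi(\infty)$.

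## I. Introduction

Data-rate theorems give the communication needed to stabilize a plant. For linear plants this is the sum of the logarithms of the moduli of the unstable eigenvalues [1], [2]. For nonlinear plants that must stay in a given set, it is the feedback or invariance entropy [3], [4]. A formula for this entropy was found in [5] for hyperbolic sets containing one trajectory for each input. When one input has many trajectories, Kawan [6] proved a lower bound, equal to unstable volume growth minus fiber entropy, and showed it to be tight in two extreme cases. Other formulations include feedforward plants with large delay [7] and nonlinear rate-cost tradeoffs [8].

With event-triggered communication, the transmission times also carry information [9], and an unknown delay reduces its amount [10]. Khojasteh, Hedayatpour, Cortés and Franceschetti [11] studied this effect for a scalar linear plant with disturbances. The rate sufficient for their strategy starts at zero, grows with the delay, and eventually exceeds the value in the data-rate theorem. They attribute the excess to the aging of information under the disturbance, and leave open necessary conditions and nonlinear plants. Later work gives a necessary rate for threshold strategies [12] and a sufficient rate for scalar Lipschitz plants [13].

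These results do not say whether delay and disturbance can force *every* policy above the data-rate theorem, or by how much. We answer this for smooth discrete-time plants that are controllable and hyperbolic and satisfy an escape condition, as the disturbance and the initial uncertainty vanish. For linear plants there is no excess at any delay below the limit of stabilizability. For nonlinear plants there can be one, and Theorem 3 gives its value.

A nonlinear plant can be operated in many regimes. If a regime has many safe trajectories under the same input, the controller need not learn which one the plant follows, and this saves communication. The cheapest regime, however, may amplify a disturbance too much before any report of it arrives. A long delay then forces a less sensitive and more expensive regime. For a fixed delay, our result also shows that a bound of the form found in [6] is attained in our setting.

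The design combines random coding with the recurrence argument of Katok [14]. The converse adapts the volume estimates of [15], [16] and the entropy argument of [17], [18]. Its use of Taylor approximation is inspired by [19]. The count of timing information is a standard batching argument, cf. [20], [21].

*Notation.* Logarithms and entropies are in base 2, and $\log^+=\max\{\log,0\}$. The closed ball of center $x$ and radius $r$ is $\mathcal B(x,r)$. For a matrix with singular values $\sigma_i$, we put $\varphi(A)=\prod_i\max\{1,\sigma_i\}=\max_{k\ge0}\|\wedge^kA\|$. This function is submultiplicative. The constant $C$ may change from line to line.

## II. Problem formulation

The plant is
$$x(t+1)=F(x(t),u(t))+w(t),\qquad |w(t)|\le M,\tag{1}$$
where $F:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ is $C^\infty$. We are given open sets $Q\subset\mathbb R^d$ of safe states and $U\subset\mathbb R^m$ of admissible inputs.

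The sensor measures $x(t)$ at the integer time $t$. It may transmit at arbitrary real times, finitely often in each bounded interval. All packets have the same size $g\ge1$ bits. They arrive in order and without error, after unknown delays in $[0,\gamma]$. Clocks are synchronized. The input $u(t)$ is a function of the packets and reception times up to $t$. The sensor may know past reception times, although our design does not use them.

A *policy* consists of $g$, deterministic causal rules for the sensor and the controller, and a nominal initial state $\hat x_0$. We assume $|x(0)-\hat x_0|\le M$. Accurate initial knowledge is needed because the controller may receive nothing before time $\gamma$. If $b_s(t)$ bits are sent up to time $t$, the *transmission rate* is
$$R_s=\sup\ \limsup_{t\to\infty}\frac{b_s(t)}{t},$$
with the supremum over initial states, disturbances and delays.

An unstable plant needs a time of order $\log(1/M)$ to amplify the disturbance to unit size. We therefore let
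$$\gamma=\gamma_0+\tau\log(1/M),\qquad\gamma_0>0,\quad\tau\ge0.\tag{2}$$
The case $\tau=0$ is a fixed delay.

A rate $R$ is *sufficient* if there are compact sets $Q_0\subset Q$ and $U_0\subset U$ with the following property. For every small enough $M$, some policy with $R_s\le R$ keeps $(x(t),u(t))\in Q_0\times U_0$ for all $t\ge0$ and all realizations. This is the sense of stabilization used throughout. We denote by $R^*(\gamma_0,\tau)$ the infimum of the sufficient rates, with $\inf\emptyset=\infty$.

A *trajectory* is a sequence satisfying $x_{t+1}=F(x_t,u_t)$. Along it we write $A_t=D_xF(x_t,u_t)$ and $A_{s,t}=A_{t-1}\cdots A_s$. A *regime* $\mu$ is a stationary ergodic random trajectory $(x_t,u_t)_{t\in\mathbb Z}$ with values in a compact subset of $Q\times U$. Define
$$\lambda(\mu)=\lim_n\tfrac1n\log^+\|A_{0,n}\|,\qquad\chi(\mu)=\lim_n\tfrac1n\log\varphi(A_{0,n}),$$
$$h(\mu)=\sup_\xi\lim_n\tfrac1nH\big(\xi(x_0),\dots,\xi(x_{n-1})\mid u\big).$$
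Here $\xi$ ranges over finite Borel partitions of the state space, and $u$ is the entire input sequence. We call the sequence of cells $\xi(x_t)$ a *name*.

By Kingman's theorem, the first two limits exist almost surely and in $L^1$. They are the positive part of the largest Lyapunov exponent and the sum of the positive exponents. Also $0\le h\le\chi$ [22]. We set
$$\Psi(a)=\inf\{\chi(\mu)-h(\mu):\ \lambda(\mu)\le a\},\qquad 0<a\le\infty.\tag{3}$$
This function is nonincreasing and depends only on $F$, $Q$ and $U$.

We use three assumptions.

**(A1) Controllability.** There is $p_0$ such that, along every trajectory of $p_0$ steps in $Q\times U$, the derivative of $x_{p_0}$ with respect to $(u_0,\dots,u_{p_0-1})$ has rank $d$.

**(A2) Hyperbolicity.** There are nonsingular symmetric matrices $P(x)$, continuous on $Q$ and with a fixed number $d_u\ge1$ of positive eigenvalues, such that
$$D_xF(x,u)^{\top}P(F(x,u))\,D_xF(x,u)-P(x)\succ0$$
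whenever $x\in Q$, $u\in U$ and $F(x,u)\in Q$.

**(A3) Escape.** Let $\mathcal C$ be a set of two-sided trajectories with a common input and with values in one compact subset of $Q\times U$. If $\mathcal C$ is compact and connected in the product topology, and its diameter at time $t$ tends to zero as $t\to-\infty$, then $\mathcal C$ has at most one element.

Assumption (A2) is the quadratic-form criterion for hyperbolicity [23]. Assumption (A3) says that no open-loop input confines a whole unstable continuum. Proposition 1 shows that for $d_u=1$ it excludes only plants that need no feedback.

## III. Control design

This section uses only (A1). We first count the information that payload and timing carry together. Let
$$I_\gamma(R)=R+\frac{G(R\gamma)}{\gamma},\qquad G(y)=(1+y)\log(1+y)-y\log y.$$
The function $I_\gamma$ is continuous and increases strictly from $0$ to $\infty$. For $R>0$, the value $I_\gamma(R)$ tends to $\infty$ as $\gamma\to0$ and to $R$ as $\gamma\to\infty$.

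**Lemma 1.**

(a) Let $c<I_\gamma(R)$. For all large $n$, any of $2^{cn}$ messages can be sent in each successive interval of length $n$, using at most $Rn$ bits, and decoded within time $\gamma$ after the interval ends. If $c<R$, then $n$ can be chosen independently of $\gamma$.

(b) Let $0<\Delta\le\gamma$, and deliver a packet sent at time $s$ at time
$$\Delta\lceil s/\Delta\rceil+\gamma-\Delta.\tag{4}$$
This rule preserves order and has delays in $[\gamma-\Delta,\gamma]$. Under any policy, the realizations with $b_s(T)\le RT$ produce at most $2^{T(I_\Delta(R)+o(1))}$ input words of length $T$.

*Proof.* (a) Choose $\gamma'>\gamma$ with $c<I_{\gamma'}(R)$, and form $k=\lfloor n/\gamma'\rfloor$ slots of length $\gamma'$. Distribute $b=\lfloor Rn\rfloor$ one-bit packets among the slots. Send those of a slot at distinct times within its first $(\gamma'-\gamma)/2$ time units, so that they arrive in that slot. The controller can distinguish $2^b\binom{b+k-1}{b}=2^{n(I_{\gamma'}(R)+o(1))}$ messages. If $c<R$, the payload alone suffices.

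(b) There are at most $k=\lfloor T/\Delta\rfloor+1$ delivery instants up to $T$. The received history is determined by the number of bits delivered at each instant and by their values. This leaves at most $2^{RT}\binom{\lfloor RT\rfloor+k}{k}$ possibilities. ∎

Next we construct a codebook of input words. The sensor will tell the controller which word to apply, and the controller will not estimate the state.

**Lemma 2.** Assume (A1). Let $\mu$ be a regime, with values $\lambda,\chi,h$, and let $\eta>0$. For arbitrarily large $n$ there exist compact sets $Q_0\subset Q$ and $U_0\subset U$, a closed ball $W$, a radius $\rho>0$, and at most $2^{(\chi-h+\eta)n}$ words in $U_0^n$ with the following property. Each $y\in W$ can be assigned a word under which:

1. all trajectories from $\mathcal B(y,\rho)$ stay in $Q_0$ for $n$ steps and end in $W$;
2. the map $x_0\mapsto x_n$ has Lipschitz constant at most $2^{(\lambda+\eta)n}$ on $\mathcal B(y,\rho)$.

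*Proof.* Let $\mu$ take values in the compact set $Z\subset Q\times U$, and let $K\ge2$ bound $\|D_xF\|$ within distance 1 of $Z$. Fix a small $\zeta>0$. Constants in $O(\zeta)$ depend only on $\mu$ and $F$. The remaining parameters are chosen in the order $\xi,r_1,p,r,\ell$.

*Step 1: following one trajectory.* Let $(z_t,u_t)$ be a trajectory in $Z$ of $p>p_0$ steps, and let $|x_0-z_0|\le5r$. Add to $(u_0,\dots,u_{p_0-1})$ a random *kick*, uniform on the ball of radius $C_1r$ about zero.

After rescaling by $1/r$, the map from the kick to $x_{p_0}-z_{p_0}$ is within $O(r)$, in $C^1$, of an affine map with bounded offset. By (A1), the linear part lies in a compact set of surjective matrices. Hence, for suitable constants $C_1,c_1>0$ and all small $r$, the law of $x_{p_0}$ dominates $c_1r^{-d}$ times Lebesgue measure on $\mathcal B(z_{p_0},r)$.

The set $\{v:|v|\le r,\ |A_{p_0,p}v|\le r/2\}$, with Jacobians taken along $z$, contains an ellipsoid with semi-axes $r/(2\max\{1,\sigma_i\})$. If $r$ is small, depending on $p$, the linearization error over the remaining steps is at most $r/2$. Therefore
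$$\Pr\{|x_p-z_p|\le r\}\ge \frac{c_0}{\varphi(A_{p_0,p})},\tag{5}$$
where $c_0>0$ is independent of $p$ and $r$. For every kick, $|x_t-z_t|\le C_pr$ when $t\le p$.

*Step 2: many trajectories with one input.* Choose a partition $\xi$, with $|\xi|\ge2$ cells and boundaries of probability zero, whose conditional entropy rate is at least $h-\zeta$. Put $\beta=\zeta/\log|\xi|$. Choose $r_1>0$ so that $x_0$ is within $r_1$ of a boundary with probability less than $\beta$. Also divide the range of the state into finitely many *boxes* of diameter at most $r$.

Call a realization of $\mu$ *good* if:

- $x_t$ is within $r_1$ of a boundary of $\xi$ for at most $\beta\ell$ times $t\in[0,\ell)$;
- summing over $0\le jp<(1+\zeta)\ell$,
$$\sum_j\log\varphi(A_{jp+p_0,jp+p})\le(\chi+O(\zeta))\ell,\qquad\sum_j\log^+\|A_{jp,jp+p}\|\le(\lambda+O(\zeta))\ell;$$
- $x_n$ lies in the box of $x_0$ for some multiple $n$ of $p$ in $[\ell,(1+\zeta)\ell]$.

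By $L^1$ convergence, stationarity and Markov's inequality, we can choose $p$ so that the second condition has probability at least $1-\beta/2$ for all large $\ell$. We also require $2^{\zeta p}\ge\max\{2,1/c_0\}$.

The other two conditions have probability tending to one as $\ell\to\infty$, by Birkhoff's theorem. For the third, note that almost every realization returns to its initial box along multiples of $p$ with a positive limiting frequency. Thus a realization is good with probability at least $1-\beta$.

Let $N_\ell$ be the largest number of names of length $\ell$ among good realizations with a common input. Then
$$\ell(h-\zeta)\le H(\xi(x_0),\dots,\xi(x_{\ell-1})\mid u)\le1+\beta\ell\log|\xi|+\log N_\ell.$$
Fix an input attaining $N_\ell$. Take a maximal family of its good trajectories, any two of which are more than $r_1$ apart at some time in $[0,\ell)$. Each member accounts for at most $|\xi|^{\beta\ell}$ names. So the family has at least $2^{(h-3\zeta)\ell-1}$ members.

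Now select the most frequent pair of initial box and return time $n$. For large $\ell$, this leaves at least $2^{(h-O(\zeta))n}$ *reference trajectories*. They share one input, and they start and end in one box. Choose $z^*$ in that box and let $W=\mathcal B(z^*,4r)$.

*Step 3: a random codebook.* Form a random word by adding independent kicks to the common input at times $0,p,\dots,n-p$. Start from any $y\in W$. Say that the resulting trajectory *follows* a reference if it is within $r$ of it at times $p,2p,\dots,n$.

By (5), a given reference is followed with probability at least $2^{-(\chi+O(\zeta))n}$. If $2C_pr<r_1$, these events are disjoint. Some reference is therefore followed with probability at least
$$\pi=2^{-(\chi-h+O(\zeta))n}.$$

Put $\rho=rK^{-n}/2$ and take a $\rho$-net of $W$ with at most $(17K^n)^d$ points. By the union bound, there is a list of $O(n/\pi)$ words such that, from each net point, some word follows a reference. Assign to $y\in W$ such a word for its nearest net point.

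Trajectories from $\mathcal B(y,\rho)$ stay within $2\rho K^n=r$ of the trajectory from that net point. They therefore stay within $(C_p+1)r$ of a reference and end in $\mathcal B(z^*,3r)$. For small $r$, the states and inputs lie in compact subsets of $Q$ and $U$. This proves property 1.

For small $r$, each $p$-step Jacobian differs by at most 1 from that of the reference. Its norm is then at most $2\max\{1,\|A_{jp,jp+p}\|\}$. The product of these bounds is at most $2^{(\lambda+O(\zeta))n}$. Taking $\zeta$ small gives property 2 and the stated number of words. ∎

Property 2 allows the sensor to choose words long before they are applied.

**Theorem 1.** Assume (A1), and let $\mu$ be a regime with $\tau\lambda(\mu)<1$. If $\tau>0$, every $R>\chi(\mu)-h(\mu)$ is sufficient. If $\tau=0$, every $R$ with $I_{\gamma_0}(R)>\chi(\mu)-h(\mu)$ is sufficient.

*Proof.* Choose $\eta>0$ such that $\tau(\lambda+\eta)<1$ and $\chi-h+\eta$ is less than $R$, or $I_{\gamma_0}(R)$ respectively. Apply Lemma 2 with $n$ large enough for Lemma 1(a) and for $L=2^{(\lambda+\eta)n}\ge2$. These choices do not depend on $M$. Put $N=1+\lceil\gamma/n\rceil$.

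During the block $[in,(i+1)n)$, the controller applies the word assigned to a point $y_i\in W$. Let $\Phi_i$ be the undisturbed $n$-step map under that word. The points $y_0=\hat x_0\in W$ and $y_{i+1}=\Phi_i(y_i)$, for $i<N-1$, are fixed in advance.

At time $jn$, the sensor computes
$$x_{j|j}=x(jn),\qquad x_{i+1|j}=\Phi_i(x_{i|j})\quad(j\le i<j+N).$$
It sets $y_{j+N}=x_{j+N|j}$ and sends the index of the corresponding word during block $j$. The index is decoded by time $(j+1)n+\gamma\le(j+N)n$, and $R_s\le R$.

Let $K\ge2$ bound $\|D_xF\|$ near $Q_0\times U_0$. Over a block starting in $\mathcal B(y_j,\rho)$, the disturbance moves the state by at most $e=K^nM$. By (2), $eL^N=O(M^{1-\tau(\lambda+\eta)})$, so $eL^N\le\rho$ for small $M$. We claim that
$$|x_{i|j}-y_i|\le e\sum_{k=i-j}^{N-1}L^k\le\rho\qquad(j\le i\le j+N).\tag{6}$$

For $j=0$, property 2 gives $|x_{i|0}-y_i|\le ML^i$ when $i<N$. Property 1 then gives $y_N\in W$.

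Suppose (6) holds for $j$. Induction on $i$ gives
$$|x_{i|j+1}-x_{i|j}|\le eL^{i-j-1}\qquad(j+1\le i\le j+N).$$
Indeed, at each step this bound and (6) place both points in $\mathcal B(y_i,\rho)$, where property 2 applies. This proves (6) for $j+1$, and property 1 gives $y_{j+N+1}\in W$.

Taking $i=j$ in (6), we see that the state always stays within $e$ of $Q_0$. For small $M$ it thus stays in a fixed compact subset of $Q$. ∎

## IV. Necessary transmission rate

We now assume (A2) and fix compact sets $Q_0\subset Q$ and $U_0\subset U$. Constants in this section may depend on these sets. Let $K\ge2$ bound $\|D_xF\|$ within distance 1 of $Q_0\times U_0$, and write $q_x(v)=v^\top P(x)v$.

By compactness, there are $\alpha>0$ and $r_0\in(0,1]$ such that
$$q_{x'}(Av)-q_x(v)\ge\alpha\big(|v|^2+|Av|^2\big)\tag{7}$$
whenever $x\in Q_0$, $u\in U_0$, $x'=F(x,u)\in Q_0$, and $A$ is an average of matrices $D_xF(y,u)$ with $|y-x|\le r_0$. Thus (7) applies both to tangent vectors and to differences of nearby trajectories.

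**Lemma 3.** There are $C,\kappa>0$ with the following property. Suppose that a trajectory $x$ lies in $Q_0\times U_0$, that $y$ has the same input, and that $|y_t-x_t|\le r_0$ for $0\le t\le n$. Then
$$|y_t-x_t|\le C\big(|y_0-x_0|+2^{-\kappa(n-t)}\big).$$
If these hypotheses hold for all $t\in\mathbb Z$, then $y=x$.

*Proof.* Put $v_t=y_t-x_t$ and $e_t=q_{x_t}(v_t)$. By (7), $e_t$ is nondecreasing, and once positive it grows by at least a fixed factor at each step. Since $e_n\le Cr_0^2$, we get $e_t\le C2^{-2\kappa(n-t)}$ for some $\kappa>0$. The estimate follows from $\alpha|v_t|^2\le e_{t+1}-e_0$ for $t<n$, and is trivial for $t=n$.

In the two-sided case, (7) gives $\sum_t|v_t|^2<\infty$. Hence $e_t\to0$ at both ends, and (7) forces $v=0$. ∎

The next result turns the absence of feedback during the delay into a bound on the Jacobian. A first-order argument is not enough, because the linearization can fail long before a perturbation reaches unit size.

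**Lemma 4.** Assume (A2) and (A3), and let $0<\eta<1$. The following holds for all large $n$ and all $0<M\le2^{-\eta n}$. If a word in $U_0^n$ keeps every trajectory from $\mathcal B(x_0,M)$ in $Q_0$ for $n$ steps, then along the trajectory from $x_0$,
$$\|A_{0,k}\|\le1/M,\qquad k=\lfloor(1-\eta)n\rfloor.$$

*Proof.* We first show that all these trajectories stay within $r_0$ of $x_t$ up to time $n_1=\lfloor(1-\eta/2)n\rfloor$. Suppose this fails along a sequence $n\to\infty$. In each instance, shrink the initial ball until the largest deviation on $[0,n_1]$ equals $r_0$. Let it be attained at time $t_1$. Since $r_0\le K^{t_1}M$, we have $t_1\to\infty$. Also $n-t_1\to\infty$.

Shift $t_1$ to zero and extend the sequences by constants at both ends. This gives compact connected subsets of $Q_0^{\mathbb Z}$. Along a subsequence, the inputs converge and these sets converge in the Hausdorff metric. The limit is a compact connected set of trajectories with a common input. Its diameter is at least $r_0$ at time zero and, by Lemma 3, at most $C2^{-\kappa|t|}$ at times $t<0$. This contradicts (A3).

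Lemma 3 now shows that, up to time $k$, the deviations are at most $\delta=2^{-bn}$. Here $b>0$ is independent of $n$ and $M$. Divide $[0,k]$ into $J$ intervals of length at most $s=\lfloor bn/(2\log K)\rfloor$, with $J$ bounded independently of $n$. Note that $K^s\le\delta^{-1/2}$.

Let $\Gamma$ be the transition map over one interval, on the ball of radius $2\delta$ about the state $x_t$ at its start. For each $i\ge1$,
$$\|D^i\Gamma\|\le C_iK^{is},$$
with $C_1=1$. This follows by induction on $i$: for $i\ge2$, the chain rule gives $a_i(j+1)\le Ka_i(j)+CK^{ij}$ for the norm $a_i(j)$ of the $i$th derivative after $j$ steps.

The Taylor polynomial of $\Gamma$ of degree $D-1$ at $x_t$ therefore has error at most $C\delta^{D/2}$ on that ball. Fix $D\ge2$ with $bD/2>b+\log K$, and compose the $J$ Taylor polynomials. Starting from $\mathcal B(x_0,M)$, the accumulated error at each stage is at most $CJK^n\delta^{D/2}\le\delta$. In particular, the composition never leaves the balls where the estimate holds.

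We obtain a polynomial of degree at most $D^J$ that maps $\mathcal B(x_0,M)$ into $\mathcal B(x_k,2\delta)$. Its derivative at $x_0$ is exactly $A_{0,k}$. Markov's inequality for polynomials, $\max_{[-1,1]}|f'|\le(\deg f)^2\max_{[-1,1]}|f|$, applied along diameters of the ball, gives
$$M\|A_{0,k}\|\le2\delta D^{2J}\le1$$
for large $n$. ∎

We next extract a regime from any small collection of inputs that confines a set of positive volume.

**Lemma 5.** Assume (A2). Let $X$ have positive outer Lebesgue measure, and let each point of $X$ start an assigned infinite trajectory in $Q_0\times U_0$. Suppose these trajectories use at most $2^{T(c+o(1))}$ input words of length $T$. Then some regime $\mu$ has
$$\chi(\mu)-h(\mu)\le c.$$
If, for some $k\ge1$ and $M\le1$, they all satisfy $\|A_{t,t+k}\|\le1/M$ for every $t\ge1$, then $\mu$ can also be chosen with $\lambda(\mu)\le k^{-1}\log(1/M)$.

*Proof.* We may assume that $X$ lies in a small ball on which all forms $q_x$ are positive definite on one subspace $E_0$ of dimension $d_u$. Put
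$$E_t=A_{0,t}E_0,\qquad j_t=\log|\det(A_t|_{E_t})|.$$
By (7), $q_{x_t}$ is positive on $E_t$. Also by (7), $A_t$ is uniformly bounded below on subspaces where $q_{x_t}\ge0$. So $j_t$ is a bounded continuous function of $(x_t,u_t,E_t)$ on a compact set.

*Step 1: volume.* For each $T$, there are a word, an integer $i$, and a set $X_T\subset X$ of outer measure at least $2^{-T(c+o(1))}$ on which that word is used and $\sum_{t<T}j_t\in[i,i+1)$. Let $Y\subset X_T$ be a maximal set whose trajectories are pairwise more than $r_0$ apart at some time in $[0,T]$.

For $z\in Y$, let $S_z$ consist of the points of the small ball whose trajectories under this word:

- stay in $Q_0$ and within $r_0$ of $z_t$ up to time $T$;
- satisfy $\sum_{t<T}j_t\ge i$.

These Borel sets cover $X_T$. Let $\Pi$ be the orthogonal projection onto the positive eigenspace of $P(z_T)$, and consider a slice of $S_z$ parallel to $E_0$.

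By (7), applied along $z$, the form $q_{z_T}$ is positive on the time-$T$ difference of any two distinct points of the slice. It is also positive on the images of its nonzero tangent vectors. Moreover, $q_{z_T}(v)\ge0$ implies $|v|\le C|\Pi v|$. Hence $x_0\mapsto\Pi x_T$ is injective on the slice, with Jacobian at least $2^i/C$. Its image lies in a ball of radius $r_0$.

Change of variables and Fubini's theorem give $\operatorname{vol}(S_z)\le C2^{-i}$. Therefore
$$\log|Y|\ge i-T(c+o(1)).\tag{8}$$

*Step 2: entropy.* Choose a member of $Y$ and a time $t\in[0,T)$ uniformly and independently. Consider the shifted sequence $(x_{t+s},u_{t+s},E_{t+s})_s$. Along a subsequence of $T$, its finite-dimensional distributions converge to those of a stationary process $\nu$, and $i/T\to\mathbb E_\nu j_0$.

Take a partition $\xi$ of $Q_0$ with cells of diameter less than $r_0$ and $\nu$-null boundaries. The members of $Y$ have distinct names on $[0,T]$. Fix $n$, and cut this interval into blocks of length $n$ in each of the $n$ possible ways. Subadditivity of entropy gives
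$$H\big(\xi(x_t),\dots,\xi(x_{t+n-1})\mid t\big)\ge\frac nT\log|Y|-o(1).$$

For all but boundedly many $t$, the inputs in a fixed window around $t$ are determined by $t$. The same lower bound therefore holds if we condition on a finite partition of those inputs in place of $t$. For partitions with $\nu$-null boundaries it passes to the limit. Refining these partitions, enlarging the window and using (8), we get
$$H_\nu\big(\xi(x_0),\dots,\xi(x_{n-1})\mid u\big)\ge n(\mathbb E_\nu j_0-c).$$

The conditional entropy rate and $\mathbb E_\nu j_0$ are the averages of their values over the ergodic components of $\nu$. A set of components of positive measure thus has $\mathbb Ej_0-h\le c$. The $(x,u)$-marginal of such a component is a regime $\mu$.

*Step 3: exponents.* Along this process, let $V$ be the preimage under $A_{0,n}$ of the negative eigenspace of $P(x_n)$. Its dimension is at least $d-d_u$. Summing (7) gives
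$$\alpha\big(|v|^2+|A_{0,n}v|^2\big)\le-q_{x_0}(v)\qquad(v\in V).$$
Since $q_{x_0}\ge0$ on $E_0$, the spaces $V$ and $E_0$ are complementary, with angle bounded below. The map $A_{0,n}$ is bounded above on $V$ and, by (7), bounded below on $E_0$, uniformly in $n$. Hence
$$\varphi(A_{0,n})\le C|\det(A_{0,n}|_{E_0})|.$$
Birkhoff's theorem gives $\chi(\mu)\le\mathbb Ej_0$, which proves the first assertion.

Finally, $\|A_{0,k}\|\le1/M$ is a closed condition. Under the additional hypothesis it holds almost surely for $\nu$, and so for almost every component. Submultiplicativity gives the bound on $\lambda(\mu)$. ∎

**Theorem 2.** Assume (A2) and (A3), and let $R$ be sufficient. If $\tau=0$, then $I_{\gamma_0}(R)\ge\Psi(\infty)$. If $\tau>0$, then $R\ge\Psi(a)$ for every $a>1/\tau$.

*Proof.* Take the compact sets from the definition of sufficiency, a small $M$, a corresponding policy, and $R'>R$. Use the delays (4) and set $w=0$. The initial ball is a countable union of sets on which $b_s(T)\le R'T$ for all $T$ beyond a common time. One of these sets, $X$, has positive outer measure. By Lemma 1(b), Lemma 5 applies with $c=I_\Delta(R')$.

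For $\tau=0$, take $\Delta=\gamma_0$ and let $R'\downarrow R$.

For $\tau>0$, fix $0<\eta<\min\{1,1/\tau\}$, and take $\Delta=\eta\gamma$ and $n=\lfloor(1-\eta)\gamma\rfloor$. Consider one of these trajectories and a time $t\ge1$. By changing only $w(t-1)$, we can move $x(t)$ to any point of $\mathcal B(x(t),M)$.

Packets sent before $t$ are unaffected, and no other packet arrives before $t+(1-\eta)\gamma$. So $u(t),\dots,u(t+n-1)$ are unchanged. This word must therefore keep the entire ball in $Q_0$.

For small $M$, (2) gives $M\le2^{-\eta n}$. Lemma 4 yields $\|A_{t,t+k}\|\le1/M$, with $k\ge(1-\eta)^2\gamma-2$. By Lemma 5,
$$\Psi\big(k^{-1}\log(1/M)\big)\le I_{\eta\gamma}(R').$$
As $M\to0$, the argument of $\Psi$ tends to $1/(\tau(1-\eta)^2)$ and the right side tends to $R'$. Given $a>1/\tau$, choose $\eta$ so that the first limit is less than $a$. Then let $R'\downarrow R$. ∎

## V. Minimum rate and phase transitions

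Theorems 1 and 2 together give the main result.

**Theorem 3.** Consider the plant (1) with delay bound (2), under (A1)–(A3). For a fixed delay,
$$R^*(\gamma_0,0)=I_{\gamma_0}^{-1}\big(\Psi(\infty)\big).$$
For $\tau>0$,
$$\lim_{a\downarrow1/\tau}\Psi(a)\ \le\ R^*(\gamma_0,\tau)\ \le\ \lim_{a\uparrow1/\tau}\Psi(a).$$
In particular, for all but countably many $\tau>0$,
$$R^*(\gamma_0,\tau)=\inf\{\chi(\mu)-h(\mu):\ \tau\lambda(\mu)\le1\}.\tag{9}$$

When $0<\Psi(\infty)<\infty$, the rate for a fixed delay rises from zero toward $\Psi(\infty)$ as $\gamma_0$ grows. This rise is due to the loss of timing information. Any further rise in (9) is due to the disturbance.

Consider a controllable linear plant $F=Ax+Bu$ with no eigenvalue on the unit circle and with spectral radius $\varrho>1$. Let $Q$ and $U$ contain the origin. Each input has at most one bounded two-sided trajectory, so (A1)–(A3) hold and $h=0$. Thus $R^*$ equals the classical data rate for $0<\tau<1/\log\varrho$, and it is infinite for $\tau>1/\log\varrho$.

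For one unstable mode, we can also settle the case excluded by (A3).

**Proposition 1.** Assume (A2) with $d_u=1$. If (A3) fails, then for small $M$ an open-loop input keeps the plant in a fixed compact subset of $Q$. Hence $R^*=0$ for all delays.

*Proof.* Let $\mathcal C$ violate (A3), and let $Q_0\subset Q$ be a compact neighborhood of its states. Shift time so that its diameter is positive at time zero and at most $r_0$ at all times $t\le0$. Summing (7) from $-\infty$ gives
$$q_{z_0}(y_0-y_0')\ge\alpha|y_0-y_0'|^2\qquad(y,y',z\in\mathcal C).$$
So the time-zero section is an arc. For each $z$, it is a Lipschitz graph over the positive eigenline of $P(z_0)$. Choose $\hat x_0$ in the interior of this arc and apply the input of $\mathcal C$.

For $y\in\mathcal C$, put $v_t=y_t-x(t)$ and $q_t=q_{x(t)}$. If $|v_t|$ and $M$ are small, then (7), continuity of $P$ and Young's inequality give
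$$q_{t+1}(v_{t+1})-q_t(v_t)\ge\tfrac\alpha2\big(|v_t|^2+|v_{t+1}|^2\big)-CM^2.\tag{10}$$

Fix a small $\theta>0$, and let $M^2$ be much smaller than $\theta$. We claim that for each $t\ge0$ there is a subarc with these properties:

- $|q_t(v_t)|\le\theta$ and $|v_t|^2\le6\theta/\alpha$ along it;
- its endpoints have $q_t(v_t)=\theta$ and lie in opposite components of the cone $\{q_t>0\}$.

At time zero, this follows from the choice of $\hat x_0$. Suppose it holds at time $t$. By (10), $q_{t+1}(v_{t+1})\ge q_t(v_t)$ unless $|v_t|=O(M)$. Hence $q_{t+1}(v_{t+1})\ge-\theta$ on the subarc, and $q_{t+1}(v_{t+1})\ge\theta$ at its endpoints.

The Jacobian maps opposite components of the cone strictly into opposite components. At the endpoints, $v_{t+1}$ differs from its linear approximation by $O(\theta+M)$, which is small compared with $\sqrt\theta$. So the endpoints remain in opposite components.

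By continuity, a smaller subarc joins the two components of $\{q_{t+1}=\theta\}$ inside $\{q_{t+1}\le\theta\}$. On it, (10) gives $|v_{t+1}|^2\le6\theta/\alpha$. This proves the claim. Thus $x(t)$ always stays within $\sqrt{6\theta/\alpha}$ of a state of $\mathcal C$. ∎

We now evaluate (9) near a horseshoe. Suppose $F(\cdot,0)$ is a diffeomorphism with a locally maximal, transitive, totally disconnected hyperbolic set $\Lambda$, of unstable dimension $d_u\ge1$. With $\nu$ ranging over the ergodic measures on $\Lambda$, define
$$\mathcal P(s)=\sup_\nu\{h(\nu)-s\chi(\nu)\},\qquad\lambda_{\min}=\inf_\nu\lambda(\nu).$$
The function $\mathcal P$ is the pressure, and $-\mathcal P(1)$ is the escape rate from a neighborhood of $\Lambda$. We use two standard facts [24], [25].

- The supremum defining $\mathcal P(s)$ is attained by a unique measure $\nu_s$. The function $\mathcal P$ is $C^1$, with $\mathcal P'(s)=-\chi(\nu_s)$. It is strictly convex unless $\chi(\nu)$ is independent of $\nu$.
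- As $\varepsilon\to0$, every two-sided trajectory within $\varepsilon$ of $\Lambda$, with inputs at most $\varepsilon$, is shadowed within a uniform distance $o(1)$ by a unique orbit in $\Lambda$. Their unstable subspaces are also uniformly $o(1)$ apart.

**Corollary 1.** Suppose the rank condition in (A1) holds along $\Lambda$ with zero input. Let $Q$ and $U$ be the open $\varepsilon$-neighborhoods of $\Lambda$ and $0$. Then (A1)–(A3) hold for small $\varepsilon$, and $\Psi(\infty)\to-\mathcal P(1)$ as $\varepsilon\to0$.

If $d_u=1$, then for every $\tau>0$ other than $1/\lambda_{\min}$,
$$\lim_{\varepsilon\to0}R^*(\gamma_0,\tau)=\sup_{s\ge1}\Big\{-\mathcal P(s)-\frac{s-1}{\tau}\Big\}.\tag{11}$$
With $\tau_c=-1/\mathcal P'(1)$, the right side:

- equals the escape rate for $\tau\le\tau_c$;
- is finite and strictly increasing for $\tau_c<\tau<1/\lambda_{\min}$;
- is infinite for $\tau>1/\lambda_{\min}$.

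The middle interval is nonempty unless all ergodic measures on $\Lambda$ have the same positive exponent.

*Proof.* The rank condition is open, which gives (A1). For (A2), take $q(v)=|v^u|^2-|v^s|^2$ in an adapted metric on $\Lambda$ and extend it continuously. Fix $r_0$ for one small closed neighborhood. For smaller $\varepsilon$, the components of $Q$ have diameter less than $r_0$, so Lemma 3 gives (A3).

Shadowing sends a regime $\mu$ to an ergodic measure $\nu$ on $\Lambda$, with $|\chi(\mu)-\chi(\nu)|=o(1)$. By Lemma 3, a trajectory is determined by its input and its shadow. Hence $h(\mu)\le h(\nu)$. Conversely, each $\nu$ is a regime with zero input. This proves the limit of $\Psi(\infty)$.

If $d_u=1$, then $\lambda=\chi$. Put $\psi(a)=\sup_{s\ge1}\{-\mathcal P(s)-(s-1)a\}$. Every $\nu$ with $\chi(\nu)\le a$ satisfies $\chi(\nu)-h(\nu)\ge\psi(a)$.

For $a\ge\chi(\nu_1)$, equality holds at $\nu_1$. For $\lambda_{\min}<a<\chi(\nu_1)$, it holds at the measure $\nu_s$ with $\chi(\nu_s)=a$. Such an $s>1$ exists because $\chi(\nu_s)$ is continuous and at most $\lambda_{\min}+\mathcal P(0)/s$. Consequently,
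$$\psi(a+o(1))-o(1)\le\Psi(a)\le\psi(a)\qquad(a>\lambda_{\min}).$$
On this range $\psi$ is finite and convex, hence continuous. For $a<\lambda_{\min}$, both $\psi(a)$ and, for small $\varepsilon$, $\Psi(a)$ are infinite. Theorem 3 now gives (11).

Uniqueness of $\nu_1$ implies $\psi(a)>-\mathcal P(1)$ for $a<\chi(\nu_1)$. Convexity then gives strict monotonicity on the middle interval. Strict convexity of $\mathcal P$ gives $\lambda_{\min}<\chi(\nu_1)$. ∎

## VI. Example

Let $F(x,u)=f(x)+u$, where $f$ is smooth, with $f(x)=2x$ near $[0,1/2]$ and $f(x)=4x-3$ near $[3/4,1]$. Let $Q$ consist of two disjoint small open intervals around these intervals, and let $U$ be an open interval around zero.

Assumptions (A1) and (A2) hold with $p_0=1$ and $P=1$. A connected family of trajectories in $Q$ with a common input at least doubles its diameter at every step. So (A3) holds as well.

A regime that spends a fraction $p$ of the time in the left interval has $\lambda=\chi=2-p$. The input and the sequence of visited intervals determine the trajectory. Hence $h\le H_b(p)$, where $H_b$ is the binary entropy. Bernoulli measures with zero input attain equality. The quantity $2-p-H_b(p)$ is least at $p=2/3$, so Theorem 3 gives
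$$R^*(\gamma_0,\tau)=\begin{cases}\log(4/3),&0<\tau\le3/4,\\[2pt] 1/\tau-H_b(2-1/\tau),&3/4<\tau<1,\\[2pt] \infty,&\tau>1.\end{cases}$$

The table lists values of the minimum rate, in bits per step.

| Delay | $R^*$ |
|---|---|
| $\tau=0,\ \gamma_0=1$ | 0.064 |
| $\tau=0,\ \gamma_0=10$ | 0.163 |
| $\tau=0,\ \gamma_0=100$ | 0.349 |
| $0<\tau\le0.75$ | 0.415 |
| $\tau=0.8$ | 0.439 |
| $\tau=0.9$ | 0.608 |
| $\tau=0.99$ | 0.929 |

The relative excess can be arbitrarily large. With slopes $a_1<a_2$ satisfying $1/a_1+1/a_2<1$, the same calculation gives $\Psi(\infty)=-\log(1/a_1+1/a_2)$. For fixed $a_1\in(1,2)$ this can be made arbitrarily small, while $R^*\to\log a_1$ as $\tau\uparrow1/\log a_1$.

The example also shows the cost of control through an accurate state estimate. With slopes 2 and 4, suppose the controller always knows which interval contains the state. When $w=0$, the initial states consistent with a received history of length $T$ lie in an interval of length at most $C2^{-T}$. By Lemma 1(b), such a policy needs at least one bit per step in the limit $M\to0$ when $\tau>0$. This exceeds $R^*$ throughout $0<\tau<1$.

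## VII. Conclusions

Under (A1)–(A3), and for vanishing disturbance and initial uncertainty, we have found the minimum transmission rate for every fixed delay and for all but countably many logarithmic delay scales. Delay first removes the information carried by the triggering times. It then excludes regimes that are too sensitive to the disturbance. For nonlinear plants, the second effect makes the rate increase observed in [11] a limitation of all policies.

The sufficient condition does not use hyperbolicity, but the converse does. Plants with neutral directions, such as sampled autonomous chaotic flows, remain open. So do plants with several unstable modes that violate (A3), and the exact rate at a fixed disturbance level.
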